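# A Trust-Region Radius Computed from Gradient Norms Gives Steepest Descent the Optimal Asymptotic Rate at Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a trust-region method can converge when all of its adaptivity lies in the radius. The model is linear, a step is accepted only if it lowers the objective, and the radius is computed from past gradient norms and the outcomes of ratio tests. We give such a rule that needs no problem constants. If the objective is bounded below and has a Lipschitz gradient, the gradients tend to zero. Suppose also that the iterates have a stationary limit point where the Hessian is positive definite and the gradient is linear up to second order. Then the root-convergence factor is at most the worst-case factor of conjugate gradients for the spectrum of that Hessian, in any Hilbert space. No gradient-span method guarantees a smaller factor. If the Hessian has $\nu$ distinct eigenvalues, convergence is $(9\nu+3)$-step quadratic, with R-order at least $(3/2)^{1/(3\nu+1)}$. No deterministic radius rule for this iteration guarantees an R-order above $2^{1/\nu}$. The rates are asymptotic and assume exact arithmetic.

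**Keywords:** unconstrained optimization, trust-region framework, adaptive radius, steepest descent, superlinear convergence.

**AMS Subject Classification:** 90C30; 65K05; 65F10.

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathcal H, \tag{1.1}$$

where $\mathcal H$ is $\mathbf R^n$ or any real Hilbert space. Write $g=\nabla f$ and $g_k=g(x_k)$. A trust-region method obtains its trial step $d_k$ from

$$\text{minimize } \langle g_k,d\rangle+\tfrac12\langle B_kd,d\rangle\quad\text{subject to } \|d\|\le\Delta_k, \tag{1.2}$$

and judges it by the ratio $r_k$ of actual to predicted reduction.

Adaptive methods tie $\Delta_k$ to the gradient [19, 21]; see [18] for a recent comparison. Esmaeili and Kimiaei [9] went further and built the radius from a history of gradient norms. Their aim was to save iterations and obtain fast local convergence without expensive matrix work. Their Theorem 2 asserts quadratic convergence with boundedness as the only hypothesis on $B_k$. Its proof, however, needs $g_k+\nabla^2f(x_k)d_k$ to be of second order, and this is a property of Newton steps rather than of the radius. The underlying question remains: *how much speed can be extracted from the history of gradient norms itself?*

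To isolate the radius we take $B_k=0$. Then

$$d_k=-\Delta_k\frac{g_k}{\|g_k\|},\qquad r_k=\frac{f(x_k)-f(x_k+d_k)}{\Delta_k\|g_k\|},\qquad x_{k+1}=\begin{cases}x_k+d_k,& r_k>0,\\ x_k,& r_k\le0.\end{cases} \tag{1.3}$$

This is monotone steepest descent. Every trial step, accepted or not, counts as an iteration.

On a quadratic with condition number $\kappa$, exact line searches give steepest descent the worst-case factor $(\kappa-1)/(\kappa+1)$ [2]. The faster step rules closest to our work are the following.

- Chebyshev steps [20] give the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Pronzato and Zhigljavsky [17] and Gonzaga [12] developed adaptive rules with this dependence on $\sqrt\kappa$. They treat quadratics and aim at an interval containing the spectrum.
- The Barzilai–Borwein method is R-superlinear on two-dimensional quadratics [5]. Fletcher [10] takes reciprocals of Ritz values as step lengths. Curtis and Guo [7] proved R-linear convergence of his method, and Gu [14] proved R-superlinear convergence of cyclic Ritz methods. These analyses concern quadratics, and the rules use the gradient vectors.
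- For general smooth strongly convex functions, the silver schedule needs $O(\kappa^{0.787}\ln(1/\epsilon))$ steps [3]. Random steps reach $\sqrt\kappa$ for separable functions [4]. Both need the curvature bounds, and neither is a descent method.

The natural benchmark is the conjugate gradient method. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. For a compact set $\Sigma\subset(0,\infty)$ put

$$E_k(\Sigma)=\min_{p\in\mathcal P_k}\max_{\lambda\in\Sigma}|p(\lambda)|,\qquad \rho(\Sigma)=\lim_{k\to\infty}E_k(\Sigma)^{1/k}=\inf_kE_k(\Sigma)^{1/k}. \tag{1.4}$$

The limit exists because $E_{k+l}\le E_kE_l$. It is the worst-case asymptotic factor of conjugate gradients for operators with spectrum $\Sigma$. For an interval it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Gaps in the spectrum make it smaller, and it vanishes on sets of logarithmic capacity zero, in particular on countable sets (see [8] for the potential theory). In $\mathbf R^n$, restarted conjugate gradient methods are $n$-step quadratically convergent [6].

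We show that the radius alone meets this benchmark on nonquadratic problems. Suppose that $f$ is bounded below with a Lipschitz gradient, and that the iterates have a limit point $x_*$ satisfying the nondegeneracy and smoothness condition (H2) below, with Hessian $A$. One rule, which knows nothing about $A$, has both of these properties.

- Its errors satisfy $\limsup_k\|x_k-x_*\|^{1/k}\le\rho(\sigma(A))$, where $\sigma(A)$ is the spectrum (Theorem 2). This factor is optimal in the worst case among gradient-span methods (Theorem 4).
- If $\sigma(A)$ has $\nu$ points, as always happens in $\mathbf R^n$ with some $\nu\le n$, convergence is $(9\nu+3)$-step quadratic (Theorem 3). The logarithm of the R-order is within a factor $7$ of the best that any deterministic radius rule for (1.3) can guarantee (Theorem 5).

We know of no earlier result of either kind for monotone steepest descent on general smooth functions, even with step lengths computed from the full gradient vectors.

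Several ingredients are borrowed. Estimating a spectrum from moments generated by an iteration is done in [11]. Taking short steps before long ones is Fletcher's device [10]. Learning a residual polynomial and reusing it is the idea of hybrid Krylov methods [15]. Counting updates by the growth of a determinant is familiar from online learning [1].

Section 2 presents the algorithm and Section 3 proves its convergence rates. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 The Radius Rule: Motivation and Structure

Suppose for the moment that $f$ is quadratic with Hessian $A$, and that the current gradient is $u$. After $i$ short steps $x\leftarrow x-\omega g(x)$, the squared gradient norm is

$$\langle t(A)^iu,u\rangle,\qquad t(\lambda)=(1-\omega\lambda)^2 .$$

The recorded norms are therefore moments of a spectral measure. They determine $\|q(t(A))u\|$ for every polynomial $q$ of low degree. This lets us find a good residual polynomial, and steps whose lengths are the reciprocals of its roots then apply it to the gradient.

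Three difficulties remain. On a nonquadratic function the moments are inexact. The long steps may increase $f$ and be rejected. Finally, collecting moments before every use of a polynomial would spend two thirds of the iterations on measurement, and the factor $\rho(\sigma(A))$ would be lost.

We handle the first difficulty by letting the degree grow slowly as the gradient decreases. For the second, we show that a rejection can occur only after the polynomial has essentially done its work. For the third, we show that whenever a polynomial performs badly, the gradient it leaves behind exposes the defect. We measure again only at those times.

Given an integer $N\ge4$, set

$$\omega=N^{-3},\qquad \Lambda=\exp(N^2),\qquad \Theta_m=[1/N,N]^m\quad(1\le m\le N).$$

For $\theta\in\Theta_m$ define

$$p_\theta(\lambda)=\prod_{i=1}^m\Big(1-\frac{\lambda}{\theta_i}\Big),\qquad q_\theta(s)=\prod_{i=1}^m\frac{s-t(\theta_i)}{1-t(\theta_i)}, \tag{2.1}$$

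and let $c(\theta)\in\mathbf R^{m+1}$ be the coefficient vector of $q_\theta$. The algorithm uses three operations.

- **Try**$(\alpha)$ is one iteration (1.3) with $\Delta_k=\alpha\|g_k\|$.
- A **probe** of degree $m$ consists of $2m$ calls of Try$(\omega)$. Let $s_i$ be the squared gradient norm after $i$ calls, divided by its value before the first call. The probe returns the Hankel matrix $(s_{i+j})_{i,j=0}^m$.
- **Sweep**$(\theta)$ sorts $\theta_1\ge\dots\ge\theta_m$ and calls Try$(1/\theta_i)$ for $i=1,\dots,m$. It ends at the first rejected step.

---

**Algorithm 1: Trust-region method with a radius computed from gradient norms**

**Input:** $x_0\in\mathcal H$, $\beta>0$, and $\mu_2,\gamma_1\in(0,1)$.

Repeat the following *cycle*, and stop if the gradient at an iterate is zero.

**Step 1: {Safeguard}** Call Try$(\beta)$. If its ratio is below $\mu_2$, set $\beta\leftarrow\gamma_1\beta$. Let $\varepsilon$ be the current gradient norm, and put

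$$N=4+\Big\lfloor\big(\max\{0,\ln(1/\varepsilon)\}\big)^{1/6}\Big\rfloor .$$

**Step 2: {First probe}** Start a probe. For $m=1,\dots,N$:

1. Extend the probe by two iterations to degree $m$, and let $S$ be its matrix.
2. Choose $\theta\in\Theta_m$ minimizing $c(\theta)^TSc(\theta)$.
3. If the minimum is at most $\Lambda\varepsilon$, call Sweep$(\theta)$ and end the cycle.

**Step 3: {Reuse}** Repeat $N^4$ times:

1. Put $v=c(\theta)^TSc(\theta)+\Lambda^{-1/2}$.
2. Call Sweep$(\theta)$, and let $\chi$ be its final gradient norm divided by its initial one.
3. If $\chi^2>N^6v$, the sweep has *failed*. In that case run a new probe of degree $N$, add its matrix to $S$, and choose $\theta\in\Theta_N$ minimizing $c(\theta)^TSc(\theta)$.

---

*Remark 1.* Each iteration needs one function value and at most one gradient. Function values enter only through the tests $r_k>0$ and $r_k<\mu_2$. The radius rule stores no vectors and forms no inner product between different gradients.

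*Remark 2.* If $\Sigma\subset[a,b]\subset(0,\infty)$, then $E_m(\Sigma)$ is attained by some $p_\theta$ with $\theta\in[a,b]^m$. Indeed, write a polynomial in $\mathcal P_m$ as $\prod_{i=1}^m(1-\zeta_i\lambda)$ with complex $\zeta_i$. Since $|1-\zeta\lambda|=\lambda|\lambda^{-1}-\zeta|$, projecting each $\zeta_i$ onto $[1/b,1/a]$ does not increase any factor on $[a,b]$.

## 3 Convergence Analysis

We first prove global convergence, under the following assumption.

**(H1)** The function $f$ is differentiable and bounded below, and $g$ is Lipschitz continuous with constant $L$.

**Lemma 1.** *Steps 2 and 3 of a cycle take at most $4N^5$ iterations. If (H1) holds and $\varepsilon$ is below a threshold depending only on $L$, then all their iterates and trial points lie within $\sqrt\varepsilon$ of the point where Step 2 began.*

*Proof.* A cycle that ends in Step 2 uses at most $3N$ iterations there. Otherwise the count is at most $2N+3N\cdot N^4\le4N^5$.

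Each call of Try in these steps has $\alpha\le N$, so it multiplies the gradient norm by at most $1+LN$. The total length of the trial steps is therefore at most $4N^6(1+LN)^{4N^5}\varepsilon$. The logarithm of the factor multiplying $\varepsilon$ is $O(N^5\ln N)=o(\ln(1/\varepsilon))$. □

**Theorem 1.** *Under (H1), Algorithm 1 either stops at a stationary point or generates a sequence with $\|g_k\|\to0$ and $\|x_{k+1}-x_k\|\to0$.*

*Proof.* The ratio in Step 1 is at least $1-L\beta/2$. Hence $\beta$ is reduced only finitely often and stays bounded away from zero.

Let $k_j$ be the first iteration of cycle $j$. Each cycle in which $\beta$ is not reduced lowers $f$ by at least $\mu_2\beta\|g_{k_j}\|^2$. Since $f$ never increases and is bounded below, $g_{k_j}\to0$. In cycle $j$ we have $\varepsilon\le(1+L\beta)\|g_{k_j}\|$. Lemma 1 and the Lipschitz continuity of $g$ give both conclusions. □

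The rate results need one more assumption.

**(H2)** The iterates have a limit point $x_*$ in norm. There are a self-adjoint operator $A$ with $\sigma(A)\subset[a,b]\subset(0,\infty)$ and constants $M,\delta_0>0$ such that

$$\|g(x)-A(x-x_*)\|\le M\|x-x_*\|^2\qquad\text{for }\|x-x_*\|\le\delta_0 .$$

The inequality holds at any stationary point where the Hessian is positive definite and locally Lipschitz. From now on we assume (H1) and (H2), and that the algorithm does not stop.

Put $F(x)=f(x)-f(x_*)$. Integration along segments gives

$$F(x)=\tfrac12\langle A(x-x_*),x-x_*\rangle+O(\|x-x_*\|^3).$$

Thus, near $x_*$,

$$F(x)\asymp\|g(x)\|^2\asymp\|x-x_*\|^2. \tag{3.1}$$

By Theorem 1 the iterates eventually avoid any fixed small annulus around $x_*$, and their steps become too short to cross it. Hence $x_k\to x_*$.

*Conventions.* The letter $C$ denotes constants depending only on $a,b,L,M,\delta_0$. The letter $K$ denotes quantities bounded by $\exp(CN\ln N)$. Both may change from line to line.

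A cycle is *local* if $\|x-x_*\|\le\delta$ after its Step 1. Here $\delta$ is a sufficiently small number depending on the same data, and later also on a target convergence factor. In a local cycle $N$ is as large as we need. In particular, we may assume that

$$[a,b]\subset[1/N,N],\qquad K\le\Lambda^{1/8},\qquad \varepsilon\le\exp(-N^6/2)\le\Lambda^{-10} \tag{3.2}$$

for each of the finitely many occurrences of $K$.

By Lemma 1, Steps 2 and 3 of a local cycle stay in the region where (H2) and (3.1) apply. Since $f$ never increases, the gradient norm at an iterate is at most $C$ times its value at any earlier iterate of these steps. In particular it is at most $C\varepsilon$.

Let $x$ be such an iterate, let $u=g(x)$, and let $y=x-\alpha u$ with $0<\alpha\le N$. Then $\|y-x_*\|\le CN\|u\|$. Applying (H2) and the expansion of $F$ at both points gives

$$\|g(y)-(I-\alpha A)u\|\le CN^2\|u\|^2, \tag{3.3}$$

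$$\Big|f(y)-f(x)+\alpha\|u\|^2-\tfrac12\alpha^2\langle Au,u\rangle\Big|\le CN^3\|u\|^3. \tag{3.4}$$

By induction from (3.3), after $i\le2N$ accepted steps with parameters $\alpha_1,\dots,\alpha_i\le N$ the gradient equals

$$\prod_{l=1}^i(I-\alpha_lA)\,u+\xi,\qquad\|\xi\|\le K\|u\|^2. \tag{3.5}$$

The first local lemma describes what a probe measures. For $u\ne0$ define the Gram matrix

$$S(u)=\|u\|^{-2}\big(\langle t(A)^iu,t(A)^ju\rangle\big)_{i,j=0}^m .$$

It is positive semidefinite, and in a local cycle its diagonal entries are at most $1$.

**Lemma 2.** *In a local cycle, let a probe of degree $m$ start with gradient $u$ and return $S$. For every $\theta\in\Theta_m$, the vector $c=c(\theta)$ satisfies*

$$\|c\|_1\le K,\qquad |c^T(S-S(u))c|\le K\varepsilon, \tag{3.6}$$

$$\frac{\|p_\theta(A)u\|^2}{4\|u\|^2}\le c^TS(u)c\le\frac{\|p_\theta(A)u\|^2}{\|u\|^2}. \tag{3.7}$$

*Proof.* All steps of the probe are accepted, because $\omega L<2$. By (3.5), each entry of $S$ is within $K\varepsilon$ of the corresponding entry of $S(u)$. Also $1-t(\theta_i)\ge\omega\theta_i\ge N^{-4}$, so $\|c\|_1\le(2N^4)^N$. This proves (3.6).

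Next, $c^TS(u)c=\|q_\theta(t(A))u\|^2/\|u\|^2$, and

$$\frac{t(\lambda)-t(\theta_i)}{1-t(\theta_i)}=\Big(1-\frac\lambda{\theta_i}\Big)\Big(1-\frac{\omega\lambda}{2-\omega\theta_i}\Big).$$

For $\lambda\in[a,b]$ the last factor lies in $[1-\omega b,1]$. A product of at most $N$ such factors lies in $[1/2,1]$. The spectral theorem gives (3.7). □

The next lemma is the central one. Part (a) says that a sweep achieves the reduction promised by its polynomial, up to a factor $CN$, even when a rejection cuts it short. Part (b) says that after a poor sweep, the polynomial is also poor for the *final* gradient, which is the one we can still probe.

**Lemma 3.** *In a local cycle, let Sweep$(\theta)$ start with gradient $u$ and end with gradient $w$. Put $p=p_\theta$. Then:*

(a) $\|w\|\le CN\|p(A)u\|+K\|u\|^2$.

(b) *If $\|w\|\ge\Lambda^{-1}\|u\|$, then*

$$\frac{\|p(A)w\|}{\|w\|}\ge\frac1{CN^2}\,\frac{\|w\|}{\|u\|}.$$

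*Proof.* Write $p=PQ$, where $P$ collects the factors of the accepted steps. By (3.5), $w=P(A)u+\xi$ with $\|\xi\|\le K\|u\|^2$.

We claim that there is a set $J\subset\mathbf R$ whose spectral projector $\Pi$ for $A$ satisfies

$$\|\Pi w\|\ge\frac{\|w\|}{CN},\qquad |Q|\ge\frac1{16}\ \text{ on }J. \tag{3.8}$$

If no step is rejected, then $Q=1$ and we take $J=\mathbf R$.

Otherwise, let $1/\vartheta$ be the parameter of the rejected step. The trial value of $f$ is not below the current one. Multiplying (3.4) by $2\vartheta^2$ and using (3.2), we get

$$\langle Aw,w\rangle\ge(2\vartheta-CN^5\varepsilon)\|w\|^2\ge(2\vartheta-N^{-2})\|w\|^2 .$$

Take $J=[\lambda_0,\infty)$ with $\lambda_0=2\vartheta(1-1/N)$. We have $\langle Aw,w\rangle\le\lambda_0\|w\|^2+b\|\Pi w\|^2$. Since $\vartheta\ge1/N$, it follows that

$$b\|\Pi w\|^2\ge(2\vartheta/N-N^{-2})\|w\|^2\ge N^{-2}\|w\|^2 .$$

By the ordering of the sweep, every root of $Q$ is at most $\vartheta$. Each factor of $Q$ therefore has modulus at least $1-2/N$ on $J$. Hence $|Q|\ge(1-2/N)^N\ge1/16$ on $J$, which proves (3.8).

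By (3.8), $\|\Pi P(A)z\|\le16\|p(A)z\|$ for every vector $z$. Taking $z=u$ gives

$$\|w\|\le CN\|\Pi w\|\le CN\big(16\|p(A)u\|+\|\xi\|\big),$$

which is (a).

Taking $z=w$ and using self-adjointness gives

$$\|\Pi w\|^2=\langle\Pi P(A)w,u\rangle+\langle\Pi w,\xi\rangle\le16\|p(A)w\|\,\|u\|+\|\Pi w\|\,\|\xi\| .$$

Under the hypothesis of (b), $\|\Pi w\|\ge\|u\|/(CN\Lambda)$, while $\|\xi\|\le K\varepsilon\|u\|$. So $\|\xi\|\le\|\Pi w\|/2$ by (3.2). Therefore $\|\Pi w\|^2\le32\|p(A)w\|\,\|u\|$, and (3.8) gives (b). □

We now treat the two ways in which a cycle can end.

**Lemma 4.** *If a local cycle ends in Step 2 with degree $m$, it has at most $3m+1$ iterations, and its final gradient norm is at most $\Lambda\varepsilon^{3/2}$. If $\sigma(A)$ consists of $\nu$ points and $N\ge\nu$, every local cycle ends in Step 2 with $m\le\nu$.*

*Proof.* The cycle consists of the safeguard step, $2m$ probe steps and at most $m$ sweep steps.

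Let $u$ be the gradient at the start of the probe, so that $\|u\|=\varepsilon$. The exit test and Lemma 2 give

$$\|p_\theta(A)u\|^2\le4\varepsilon^2(\Lambda\varepsilon+K\varepsilon)\le8\Lambda\varepsilon^3 .$$

By (3.5), the sweep starts with the gradient $u'=(I-\omega A)^{2m}u+\xi$, where $\|\xi\|\le K\varepsilon^2$. Since $\|I-\omega A\|\le1$ and $\|p_\theta(A)\|\le K$,

$$\|p_\theta(A)u'\|\le\|p_\theta(A)u\|+K\varepsilon^2 .$$

Lemma 3(a) bounds the final gradient norm by $CN\Lambda^{1/2}\varepsilon^{3/2}+K\varepsilon^2\le\Lambda\varepsilon^{3/2}$.

For the last statement, suppose Step 2 reaches $m=\nu$. Let $\theta\in\Theta_\nu$ list the points of $\sigma(A)$. Then $p_\theta(A)=0$, so Lemma 2 gives $c(\theta)^TSc(\theta)\le K\varepsilon\le\Lambda\varepsilon$. The exit test is passed. □

**Lemma 5.** *Let $\Sigma$ be compact with $\sigma(A)\subset\Sigma\subset[a,b]$. In Step 3 of a local cycle, at most $2N^3$ sweeps fail. Every other sweep multiplies $F$ by at most*

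$$N^{11}\big(E_N(\Sigma)^2+\Lambda^{-1/2}\big). \tag{3.9}$$

*Proof.* At any time, $S$ is a sum of at most $N^4+1$ probe matrices. Let $\bar S$ be the sum of the corresponding exact matrices $S(u)$, and put $W=\bar S+\Lambda^{-1}I$. By (3.2) and (3.6), for all $\theta\in\Theta_N$ and $c=c(\theta)$,

$$|c^T(S-\bar S)c|\le\tfrac12\Lambda^{-1/2},\qquad|c^T(S-W)c|\le\tfrac12\Lambda^{-1/2}.$$

For the current $\theta$, the second inequality gives

$$v\ge c^TWc,\qquad v\ge\tfrac12\Lambda^{-1/2}. \tag{3.10}$$

Compare the current $\theta$ with the roots of an optimal polynomial for $\Sigma$. These lie in $\Theta_N$ by Remark 2 and (3.2). The first inequality and (3.7) then give

$$v\le(N^4+1)E_N(\Sigma)^2+2\Lambda^{-1/2}.$$

By (3.1), a sweep that does not fail multiplies $F$ by at most $C\chi^2\le CN^6v$. This is at most (3.9).

Now suppose that a sweep fails, and let $w$ be its final gradient. Then $\chi^2>N^6v$, so $\chi\ge\Lambda^{-1}$ by (3.10). Lemma 3(b) and (3.7) yield

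$$c^TS(w)c\ge\frac{\chi^2}{CN^4}\ge v\ge c^TWc .$$

The positive semidefinite matrix $W^{-1/2}S(w)W^{-1/2}$ therefore has an eigenvalue at least $1$. The new probe replaces $W$ by $W+S(w)$, so $\det W$ at least doubles.

Throughout the cycle,

$$\Lambda^{-(N+1)}\le\det W\le(N^4+2)^{N+1},$$

where the upper bound is Hadamard's inequality. The number of failures is thus at most

$$\frac{(N+1)\big(N^2+\ln(N^4+2)\big)}{\ln2}\le2N^3. \qquad □$$

**Theorem 2.** *Suppose that (H1) and (H2) hold. Then Algorithm 1 either stops at a stationary point, or its iterates converge to $x_*$ and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\rho(\sigma(A)).$$

*In particular, convergence is R-superlinear whenever $\sigma(A)$ is countable, for example when $A$ is a compact perturbation of a multiple of the identity.*

*Proof.* Fix a compact set $\Sigma$ with $\sigma(A)\subset\Sigma\subset[a,b]$, a number $\tau\in(\rho(\Sigma),1)$, and $\eta\in(0,1)$. We let $\delta$ depend also on $\Sigma,\tau,\eta$. We first show that

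$$\text{a local cycle with $\ell$ iterations multiplies $F$ by at most }\tau^{2\ell}. \tag{3.11}$$

Step 1 does not increase $F$. If the cycle ends in Step 2, then $\ell\le3N+1$. By Lemma 4 and (3.1), the factor is at most $C\Lambda^2\varepsilon$. By (3.2) this is below $\tau^{2(3N+1)}$ for large $N$.

Otherwise Lemma 5 gives

$$\ell\le1+2N+N^5+4N^4\le N^5+5N^4 .$$

Write (3.9) as $\tau_N^{2N}$. Then $\tau_N\to\rho(\Sigma)$, by (1.4) and the definition of $\Lambda$. At least $N^4-2N^3$ sweeps do not fail, and no iteration increases $F$. For large $N$ the factor is therefore at most

$$\tau_N^{2(N^5-2N^4)}\le\tau^{2(N^5+5N^4)}\le\tau^{2\ell}.$$

This proves (3.11).

Since $x_k\to x_*$, all but finitely many cycles are local. Hence $F(x_{k_j})\le C_1\tau^{2k_j}$ for some constant $C_1$.

Let $k_j<k\le k_{j+1}$, where cycle $j$ is local. Then $F(x_k)\le C_1\tau^{2k_j}$ and $F(x_k)\le C\varepsilon^2$. By Lemma 1, $k-k_j\le4N^5+1=o(\ln(1/\varepsilon))$. So $\varepsilon^\eta\le\tau^{k-k_j}$ once $\delta$ is small enough. Combining the two bounds,

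$$F(x_k)\le(C_1\tau^{2k_j})^{1-\eta}(C\varepsilon^2)^\eta\le C_2\,\tau^{2(1-\eta)k}. \tag{3.12}$$

Take $\Sigma=\sigma(A)$, use (3.1), and let $\eta\downarrow0$ and $\tau\downarrow\rho(\Sigma)$. □

None of the constants involves the dimension. This gives a bound from an arbitrary starting point.

**Corollary 1.** *Let $f\in C^2$ satisfy $aI\preceq\nabla^2f\preceq bI$ everywhere, with $a>0$ and an $M$-Lipschitz Hessian. Put $\kappa=b/a$. For every $\eta'>0$ and $\epsilon\in(0,1)$, Algorithm 1 reaches $\|x_k-x_*\|\le\epsilon$ within*

$$C_0+\frac{1+\eta'}2\sqrt\kappa\,\ln\frac1\epsilon$$

*iterations. The constant $C_0$ depends only on $a,b,M,\eta',F(x_0)$ and the input parameters $\beta,\mu_2,\gamma_1$.*

*Proof.* Here (H1), (H2) and (3.1) hold globally. Take $\Sigma=[a,b]$, so that $\rho(\Sigma)\le\exp(-2/\sqrt\kappa)$. Choose $\tau$ and $\eta$ with

$$\tau^{1-\eta}\le\exp\big(-2/((1+\eta')\sqrt\kappa)\big).$$

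A cycle that is not local has $\varepsilon\ge a\delta$, so its length is bounded. By the proof of Theorem 1, such a cycle either reduces $\beta$ or lowers $f$ by a fixed amount. Hence the total number of iterations in nonlocal cycles is bounded in terms of the stated data. The constants $C_1$ and $C_2$ are then bounded in the same way, and (3.12) gives the result. □

**Theorem 3.** *Suppose that (H1) and (H2) hold, that $\sigma(A)$ consists of $\nu$ points, and that Algorithm 1 does not stop. Then*

$$\|x_{k+9\nu+3}-x_*\|\le\|x_k-x_*\|^2\qquad\text{for all large }k,$$

*and*

$$\liminf_{k\to\infty}\Big(\ln\frac1{\|x_k-x_*\|}\Big)^{1/k}\ge\Big(\frac32\Big)^{1/(3\nu+1)} .$$

*Proof.* All late cycles are local and have $N\ge\nu$. By Lemma 4, each has at most $3\nu+1$ iterations. Since $\ln\Lambda=N^2=o(\ln(1/\varepsilon))$, Lemma 4 and (3.1) show that each multiplies $\ln(1/\|x-x_*\|)$ by at least $3/2-o(1)$.

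By monotonicity and (3.1), the error at a late iterate is at most $C$ times the error at any earlier late iterate. The bound on the R-order follows. Any $9\nu+3$ consecutive late iterations contain two complete cycles. As $(3/2)^2>2$, the first claim follows too. □

## 4 Limits of Any Radius Rule

We first record that the factor in Theorem 2 cannot be improved, even with other search directions. This is a form of the classical lower bound for Krylov methods [13, 16], and we include its short proof.

**Theorem 4.** *For every compact $\Sigma\subset(0,\infty)$ there are a Hilbert space, a quadratic $f$ whose Hessian has spectrum $\Sigma$, and a point $x_0$ with the following property. Every sequence with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ satisfies*

$$\liminf_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\rho(\Sigma).$$

*Proof.* The integral $\int p^2\,d\pi$ is convex in $p\in\mathcal P_k$ and linear in the probability measure $\pi$ on $\Sigma$. By the minimax theorem, there is a probability measure $\pi_k$ with $\int p^2d\pi_k\ge E_k(\Sigma)^2$ for all $p\in\mathcal P_k$.

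Let $\pi_0$ be a probability measure with support $\Sigma$, and put $\pi=\pi_0+\sum_{k\ge1}k^{-2}\pi_k$. Take $\mathcal H=L^2(\pi)$, let $A$ be multiplication by $\lambda$, and set $f(x)=\frac12\langle Ax,x\rangle$ and $x_0=1$. By induction $x_k\in\mathcal P_k$. Hence

$$\|x_k\|\ge E_k(\Sigma)/k\ge\rho(\Sigma)^k/k. \qquad □$$

For a finite spectrum $\rho(\Sigma)=0$, and the relevant measure of speed is the R-order. The next theorem allows the rule to see much more than gradient norms.

**Theorem 5.** *Let $A$ be a symmetric positive definite $n\times n$ matrix with $\nu$ distinct eigenvalues, and fix $x_0$. Consider iteration (1.3) with the acceptance test $r_k>\mu_1$, where $0\le\mu_1<1/2$. Let $\Delta_k>0$ be any deterministic function of the function values and gradient vectors at $x_0$ and all earlier trial points. Then there is a strongly convex $f\in C^3$, with bounded second and third derivatives and with $\nabla^2f(x_*)=A$, such that*

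$$\limsup_{k\to\infty}\Big(\max\Big\{1,\ln\frac1{\|x_k-x_*\|}\Big\}\Big)^{1/k}\le2^{1/\nu}.$$

*Proof.* We construct $f$ while the method runs. In this proof, $C$ and $c$ denote positive constants depending only on $A$ and on the cutoff function below.

Fix a smooth function $\phi$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the open unit ball. Fix orthonormal eigenvectors $u_1,\dots,u_\nu$ for the distinct eigenvalues $\lambda_1,\dots,\lambda_\nu$. Let $\gamma>0$ be sufficiently small in terms of $A$, $\phi$ and $\mu_1$.

We maintain a function $f$ with minimizer $z$. Let $h$ be the distance from $z$ to the set of points evaluated so far. The invariant is that $f$ is quadratic with Hessian $A$ on the ball $B(z,h)$. Initially $f(x)=\frac12\langle A(x-z),x-z\rangle$ with $\|x_0-z\|=1$.

Let $y$ be the next trial point. If $\|y-z\|>\gamma h$, we answer from the present function, and the new value of $h$ is at least $\gamma h$.

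Otherwise we intervene. At the $j$-th intervention put

$$w=\frac{\gamma h^2}{j^2\sqrt\nu}\sum_{i=1}^\nu\pm u_i,$$

with signs chosen so that $|\langle y-z-w,u_i\rangle|\ge\gamma h^2/(j^2\sqrt\nu)$ for every $i$. Replace $f$ by

$$f(x)-\phi\Big(\frac{x-z}h\Big)\langle Aw,x-z\rangle .$$

All earlier answers remain valid. Since $h\le1$, the added term and its derivatives up to order three are bounded by $C\gamma j^{-2}$. Thus every function in the construction has Hessian within $C\gamma$ of $A$ and is strongly convex. The new function is quadratic with Hessian $A$ on $B(z,h/2)$, and its minimizer is $z'=z+w$.

The current iterate $x$ satisfies $\|x-y\|\ge h/2$, while $\|y-z'\|\le2\gamma h$. So $\|g(y)\|\le C\gamma\|x-y\|$. Expanding about $y$ gives

$$\frac{f(x)-f(y)}{\langle g(x),x-y\rangle}=\frac12+O(\gamma).$$

The left side is the ratio of the step, so $y$ is accepted. The level set through $y$ lies within $C\gamma h$ of $z'$, hence inside $B(z,h/2)$.

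We answer the next $\nu-1$ trial points without intervening. The iterates stay in that level set, where $f$ is quadratic. So $y$ and these trial points all have the form

$$z'+p(A)(y-z'),\qquad p\in\mathcal P_{\nu-1}.$$

Lagrange interpolation of the value $p(0)=1$ gives $\max_i|p(\lambda_i)|\ge c$. Each of these points is therefore at distance at least $c\gamma j^{-2}h^2$ from $z'$. Older points are at distance at least $h/2$. After this block of $\nu$ iterations, the new distance $h'$ satisfies

$$c\gamma j^{-2}h^2\le h'\le2\gamma h . \tag{4.1}$$

The upper bound restores the invariant.

The modifications converge in $C^3$. The limit $f$ has the stated regularity and produces the same run. Its minimizer $x_*$ is the limit of the points $z$, and $\nabla^2f(x_*)=A$ by uniform convergence of the Hessians. From any stage on, $z$ moves by at most $\gamma h^2\sum_jj^{-2}\le h/2$. Hence every point evaluated up to that stage is at distance at least $h/2$ from $x_*$.

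An iteration without intervention adds at most $\ln(1/\gamma)$ to $\ln(1/h)$. By (4.1), a block of $\nu$ iterations at most doubles $\ln(1/h)$ and adds $O(\ln(j+1))$. The first $k$ iterations meet at most $k/\nu+1$ blocks. Therefore

$$\ln\frac1{\|x_k-x_*\|}\le O\big(k\ln(k+2)\,2^{k/\nu}\big),$$

which proves the theorem. □

Theorems 3 and 5 determine the best R-order $\varrho_\nu$ that a deterministic radius rule for (1.3) can guarantee, up to a factor of $7$ in its logarithm:

$$\frac{\ln(3/2)}{3\nu+1}\le\ln\varrho_\nu\le\frac{\ln2}{\nu}.$$

In particular, when $\nu\ge2$ no such rule guarantees one-step quadratic convergence.

## 5 Concluding Remarks

Under (H1) and (H2), the history of gradient norms contains enough information to give monotone steepest descent the optimal asymptotic factor for the Hessian spectrum. In finite dimensions it also gives multistep quadratic convergence. No search direction other than the negative gradient and no nonmonotone acceptance test is needed.

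The results have clear limits. The parameters of Algorithm 1 were chosen to keep the proofs short, and the local estimates apply only once the gradient is extremely small. Recovering a spectrum from moments is ill-conditioned, and we count neither rounding errors nor the cost of the small minimization problems in Steps 2 and 3. We report no numerical experiments and make no claim of practical efficiency. We have also not determined the exact value of $\varrho_\nu$, or what a radius rule can add when $B_k$ is a varying quasi-Newton matrix.
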